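\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}

\title{One Sample per Nat: The Generalized Optimality Equations\\ as the Value of a Sampling Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The free energy charges a decision-maker for the Kullback--Leibler divergence between its choices and its prior, and this charge is usually explained as a cost of sampling. Yet selecting among independent samples takes a number of samples that is exponential in the divergence. Here we show that the explanation becomes correct, at a rate of one sample per nat, when samples are generated gradually and can be restarted from intermediate states. We determine exactly, for every tree and every target distribution, the least expected number of samples with which a search can produce the target. It is at least one plus the divergence, and every prior can be simulated so that all targets attain this bound up to a factor $1+\delta$ and a logarithmic term. We then study a zero-sum game whose players pay $1/|\beta(x)|$ for each restart at node $x$. The generalized optimality equations of Ortega and Braun give its value, with an error bound of the right order that does not depend on the depth or the branching of a player's turn. For many copies of any finite tree, with inverse temperatures of any sign, the equations become exact as $\delta\to0$. They then determine the value, the behaviour of all near-optimal players, and the number of samples these players draw at each node.
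\end{abstract}

\section{Introduction}

Sequential decisions are commonly modelled by trees whose nodes belong to an agent, to an opponent or to chance. \citet{OB12} observed that one recursion covers all three kinds of node. Each node $x$ carries a base distribution $Q(\cdot|x)$ over its children and an inverse temperature $\beta(x)$. If the rewards collected so far are counted as part of the value, their \emph{generalized optimality equations} and the associated \emph{equilibrium distribution} read
\begin{equation}\label{eq:goe}
 V(x)=\frac1{\beta(x)}\log\sum_y Q(y|x)\,e^{\beta(x)V(y)},
 \qquad
 P(y|x)=Q(y|x)\,e^{\beta(x)[V(y)-V(x)]},
\end{equation}
with $V(x)=\sum_yQ(y|x)V(y)$ when $\beta(x)=0$. The recursion contains KL control \citep{Todorov09,Kappen12}, and its limits include Expectimax and Minimax. It arises from charging the owner of $x$ a price $1/|\beta(x)|$ for each nat of divergence from $Q(\cdot|x)$. Ortega and Braun proposed that this charge stands for a concrete resource, namely the samples drawn at the node.

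This proposal has been hard to substantiate. The original argument is that the Boltzmann distribution at inverse temperature $\alpha$ and the best of $\alpha$ samples approach each other as $\alpha$ grows. Both tend to the point mass at the maximizer, so the argument works equally well with $2\alpha$ samples and fixes no rate of exchange. Later work realized the equilibrium distribution by rejection sampling \citep{OBT14,OBDKT15}. However, an exact sampler that selects among independent draws from $Q$ needs at least $\max P/Q\ge e^{D(P\|Q)}$ of them on average \citep{GF24}. Similar exponential costs hold for importance sampling, approximate rejection sampling and best-of-$n$ selection \citep{CD18,BP23,Beirami24}. In these models the free energy charges at most for the logarithm of the resource, and an agent who paid for its samples would have no reason to maximize it.

Special cases show that partial results are worth keeping. Splitting methods reach an event of probability $p$ with a number of resampling steps proportional to $\log(1/p)$ \citep{KH51,CG07,GHM11}. On the real line, a target with a unimodal density ratio can be sampled in $O(1+D(P\|Q))$ steps if $Q$ can be restricted to intervals \citep{Flamich23}. General search with returns to earlier states was formalized by \citet{ABGS26}. In that model \citet{ABG26} found the rule that reaches a given state in the fewest transitions; it is an index rule, as in the search problems of \citet{Weitzman79} and \citet{DTW03}. These results do not determine the cost of producing a general distribution, and they do not connect optimal search to~\eqref{eq:goe}.

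Our goal is to derive~\eqref{eq:goe} from a model that mentions only samples and their prices. Section~\ref{sec:samples} gives the exact sample cost of every distribution on every tree and compares it with the divergence. Section~\ref{sec:trees} treats opponents, chance and node-specific prices. Proofs are collected in the appendix.

\section{Samples and Information}\label{sec:samples}

\subsection{Search Procedures}

Throughout, a \emph{tree} has a root $\varepsilon$ that is not a leaf, finitely many children at each node, and transition probabilities $Q(y|x)>0$. Its depth may be unbounded, but the path $X_0=\varepsilon,X_1,\dots$ drawn from $Q$ must reach a leaf $X_T$ almost surely. We write $x\prec y$ if $x$ is a proper ancestor of $y$. For a distribution $P$ on the leaves, $P(x)$ is the probability of passing through $x$, and
\[
 L(x):=P(x)/Q(x)
\]
is the likelihood ratio. Logarithms are natural. With $D_x(P\|Q):=D\bigl(P(\cdot|x)\,\|\,Q(\cdot|x)\bigr)$, the chain rule says that $D(P\|Q)=\sum_xP(x)D_x(P\|Q)$. Sums over $x$ range over internal nodes.

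\begin{definition}[Search Procedure]
Initially only the root has been produced. At each step a \emph{search procedure}, using its past and its own randomness, does one of two things. It may \emph{draw} at an internal node $x$ already produced, which produces a child $y\sim Q(\cdot|x)$. Or it may stop and return a leaf already produced. It must stop almost surely. A draw is a \emph{restart} unless it is made at the most recently produced node. The number of \emph{samples} is one plus the number of restarts.
\end{definition}

A sample is thus one uninterrupted run of the prior. The access model is that of \citet{ABGS26}, but we count runs where they count draws. Best-of-$n$ selection and rejection sampling are procedures that always restart at the root. Let $N^*(P)$ be the infimum of the expected number of samples over all procedures whose output has law $P$.

\begin{theorem}\label{thm:exact}
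For every tree and every distribution $P$ on its leaves,
\begin{equation}\label{eq:exact}
 N^*(P)=\E_Q\Bigl[\ \max_{t<T}\ \max_{y\text{ child of }X_t}L(y)\Bigr].
\end{equation}
The infimum is attained whenever it is finite.
\end{theorem}

For depth one this is the cost $\max P/Q$ of rejection sampling, whose optimality is shown by \citet{GF24}. In general, the right-hand side is the expectation of the least predictable increasing bound on the martingale $L(X_t)$, a norm studied by \citet{Garsia73}.

The optimal procedure belongs to the following family. An \emph{envelope} is a function $a$ on the internal nodes with $a(x)\ge L(y)$ for all children $y$ of $x$. Let $a^-(x)$ be the value of $a$ at the parent of $x$, and let $a^-(\varepsilon)=1$. Both $a(x)$ and $a^-(x)$ are at least $L(x)$.

\begin{definition}[Backtracking Sampler]
The sampler walks on the tree and starts by arriving at the root. To \emph{retreat} is to return to the parent. We read $0/0$ as $0$.
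\begin{enumerate}
\item On arriving at an internal node $x$, draw a child and go there with probability $\min\{1,a(x)/a^-(x)\}$. Otherwise retreat.
\item On arriving at a leaf $\ell$, output it with probability $L(\ell)/a^-(\ell)$. Otherwise retreat.
\item On returning to $x$, draw a child and go there with probability $(a(x)-a^-(x))_+/(a(x)-L(x))$. Otherwise retreat.
\end{enumerate}
\end{definition}

Walks that move up and down a tree of partial solutions go back to \citet{SJ89}; see \citet{Rohatgi25} for a recent use. Running maxima of the likelihood ratio also govern acceptance in the block verification scheme of \citet{Sun25}. The walk above is tuned so that it restarts only where the envelope rises.

\subsection{Information Costs}

Call $P$ \emph{$r$-gradual}, for $r\ge1$, if the likelihood ratio never breaks its record by more than a factor $r$:
\[
 L(y)\le r\max_{x\prec y}L(x)\qquad\text{for all }y\ne\varepsilon .
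\]
In that case
\begin{equation}\label{eq:record}
 a(x)=r\max_{z\preceq x}L(z)
\end{equation}
is an envelope. To run the sampler with it, one needs only $r$ and the values of $L$ on the current path.

\begin{theorem}\label{thm:kl}
Let $D=D(P\|Q)$ and $N^*=N^*(P)$.
\begin{enumerate}
\item[(a)] On every tree, $N^*\ge1+D$.
\item[(b)] If $P$ is $r$-gradual and $D<\infty$, then
\[
 N^*\le1+r\,(D+\log N^*)\qquad\text{and}\qquad N^*\le2r^2(1+D).
\]
The expected number of samples under the envelope~\eqref{eq:record} obeys the same bounds.
\item[(c)] Suppose that $D<\infty$ and that $P(y|x)\le rQ(y|x)$ on all edges. For every $w>1$, some procedure with output $P$ obeys the bounds in (b) with $rw/(w-1)$ in place of $r$, and makes at most $wr\,\E_P[T]$ draws on average.
\item[(d)] For every $\kappa>0$, each of the equalities $N^*=1+D$ and $N^*=1+D+\log N^*$ holds in the limit along some sequence of $r$-gradual targets with $r\to1$ and $D\to\kappa$.
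\end{enumerate}
\end{theorem}

For $r$ near one and large $D$, the number of samples is therefore the divergence itself. In view of Theorem~\ref{thm:exact}, parts (a) and (b) are predictable versions of the classical comparison between the maximum of a martingale and its $L\log L$ norm \citep{Gundy69}. The form $N-1-\log N$ appears in the maximal inequality of \citet{Harremoes08}. Part (c) shows that the saving in samples need not be paid for with long samples: every procedure makes at least $\E_P[T]$ draws on average, since it has to generate its own output.

\subsection{Refinements}

Graduality can be secured for all targets at once by the way the prior is simulated. It is enough that each transition be resolved through many small steps, as in models of evidence accumulation.

\begin{definition}[Refinement]
A \emph{simulator} for an internal node $x$ is a tree whose leaves are labelled by children of $x$, such that the label reached has law $Q(\cdot|x)$. Let $q_z$ be the law of the label given the simulator node $z$. The simulator has \emph{mesh} $\delta$ if
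\[
 q_{z'}(y)\le q_z(y)+\delta\,Q(y|x)
\]
for each of its edges $(z,z')$ and each label $y$. A \emph{refinement of mesh $\delta$} replaces every internal node by such a simulator, and attaches to each simulator leaf with label $y$ a copy of the refined subtree at $y$.
\end{definition}

Refinements exist for every $\delta>0$. Start from $q=Q(\cdot|x)$ and let $h=\delta\min_yQ(y|x)$. While $q$ has at least two positive coordinates, take the first two, $q_i$ and $q_j$, and move mass $\min\{h,q_i,q_j\}$ between them in a direction given by a fair coin. Within $\lceil1/h\rceil$ steps a coordinate vanishes with probability at least $2^{-\lceil1/h\rceil}$, so the process ends at a point mass. As $q$ is a bounded martingale, the label has the right law. A node with one child can be left as it is. A tree of fair coin flips, such as the execution tree of a randomized program, is its own refinement of mesh $1$.

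\begin{theorem}\label{thm:refine}
Fix a refinement of mesh $\delta$ and let $r=1+\delta$.
\begin{enumerate}
\item[(a)] Let $P$ be any distribution on the original leaves, with $D=D(P\|Q)<\infty$. Let $N$ be the infimum of the expected number of samples over procedures on the refinement whose output label has law $P$. Then
\[
 1+D\le N\le1+rD+r\log\bigl(2r^2(1+D)\bigr).
\]
\item[(b)] Let $U$ be a utility on the original leaves with values in an interval of length $S$, and let $F_\alpha=\frac1\alpha\log\E_Q[e^{\alpha U}]$. For $\alpha>0$, let $W_\alpha$ be the supremum of expected utility minus expected payments when each restart costs $1/\alpha$. Then
\[
 F_{\alpha/r}-\frac r\alpha\log\bigl(2r^2(1+\alpha S)\bigr)\le W_\alpha\le F_\alpha .
\]
\end{enumerate}
\end{theorem}

The inverse temperature is thus the number of samples that one unit of utility buys.

\section{General Decision Trees}\label{sec:trees}

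Now let each internal node have an inverse temperature $\beta(x)\in\mathbb R$, and each leaf a utility $U$, the sum of the rewards leading to it. Let $V$ be a bounded solution of~\eqref{eq:goe} that equals $U$ on the leaves. On a finite tree there is exactly one. In this section $P$ denotes the equilibrium distribution.

\subsection{The Sampling Game}

Partition the nodes with $\beta\ne0$ into connected sets, called \emph{turns}, on each of which $\beta$ has constant sign. A turn belongs to Max if the sign is positive and to Min if it is negative. Its nodes and their children form a tree. We call the root of this tree the \emph{entry} and its leaves the \emph{exits}.

\begin{definition}[Sampling Game]
Play starts at the root. At a node with $\beta=0$ it moves according to $Q$. At the entry of a turn, the owner runs a search procedure on the tree of the turn and pays the other player
\[
 c(x):=1/|\beta(x)|
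\]
for every restart at $x$. Play then moves irrevocably to the exit returned. The payoff to Max is the final utility, minus the payments of Max, plus the payments of Min.
\end{definition}

A strategy chooses the procedure for each turn as a function of the whole history, including discarded samples. We require its expected payment per turn to be bounded, so that payoffs are well defined. A strategy of Max \emph{guarantees} $v$ if the expected payoff is at least $v$ against every strategy of Min. For Min, read ``at most''.

The next theorem uses five bounds:
\begin{itemize}
\item every path meets at most $K$ turns;
\item $|\beta|\le B$;
\item on the tree of each turn, $V$ lies in an interval of length $S$;
\item $c(x_0)+\sum_{t=1}^{k}(c(x_t)-c(x_{t-1}))_+\le\nu$ for every path $x_0,\dots,x_k$ within a turn that starts at its entry;
\item on the tree of each turn, $P$ is $r$-gradual.
\end{itemize}
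If prices do not increase within turns, $\nu$ is simply the largest price. Put
\begin{equation}\label{eq:eta}
 \eta:=(r-1)S+r\nu\Bigl[2+\log\bigl(r^2(1+BS+B\nu)\bigr)\Bigr].
\end{equation}

\begin{theorem}\label{thm:game}
Under these bounds the following hold.
\begin{enumerate}
\item[(a)] By running in each turn the backtracking sampler for $P$ with envelope~\eqref{eq:record}, Max guarantees $V(\varepsilon)-K\eta$ and Min guarantees $V(\varepsilon)+K\eta$.
\item[(b)] Let $\Delta\ge0$. If any strategy of Max that guarantees $V(\varepsilon)-\Delta$ meets any strategy of Min that guarantees $V(\varepsilon)+\Delta$, then the law $P'$ of the final leaf satisfies
\[
 D(P'\|P)\le2^{K+2}B\,(\Delta+K\eta).
\]
\item[(c)] Suppose that only the first four bounds hold. Take any refinement of mesh $\delta$, and let the internal nodes of the simulator for $x$ inherit the inverse temperature and the turn of $x$. Then (a) and (b) hold for the refined game, with the same $V(\varepsilon),K,B,S,\nu$ and with $r=1+\delta$.
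\item[(d)] Let $1<r\le2$ and $\nu=1/B$, and let $BS/(2\log r)$ be a positive integer. For every $K$ there is a finite tree with these bounds on which Max cannot guarantee more than
\[
 V(\varepsilon)-K\Bigl[\max\Bigl\{\tfrac15(r-1)S,\ \nu\log(1+BS/r)\Bigr\}-\nu\Bigr].
\]
\end{enumerate}
\end{theorem}

The error does not depend on the length of a turn or on the number of its alternatives. At a constant price and for $r\to1$, it is of order $\log(BS)/B$ per turn, whereas the stakes of the turn are $S$. The equations are therefore accurate as soon as the stakes are worth many samples. By (d), neither term of~\eqref{eq:eta} can be removed, nor can the factor $K$ in (a).

\subsection{Exact Optimality Equations}

In an arbitrary tree the owner may change at every node, and a single decision may involve less than one nat. The logarithmic term then dominates. As in source coding, it disappears when many instances are handled together.

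\begin{definition}[$n$-fold Game]
Place $n$ copies of the decision problem at the root of a finite tree, and list the internal nodes with parents before children. Going down the list, move the copies that stand at $x$ to children of $x$, one copy after another. Each of these moves has base distribution $Q(\cdot|x)$ and inverse temperature $\beta(x)$. If $\beta(x)\neq0$, they together form one turn. The utility is the sum over the copies. The \emph{$n$-fold game of mesh $\delta$} is the sampling game on any refinement of mesh $\delta$ of the resulting tree.
\end{definition}

\begin{theorem}\label{thm:limit}
Fix a finite tree with arbitrary utilities and arbitrary real inverse temperatures. In the $n$-fold game of mesh $\delta\le1$, with $n\ge2$, each player can guarantee a payoff per copy of
\[
 V(\varepsilon)+O\Bigl(\delta+\frac{\log n}{n}\Bigr),
\]
where the constant depends only on the original decision problem. Now let $n\to\infty$ and $\delta\to0$, at any rates, and let both players use any strategies that guarantee $V(\varepsilon)+o(1)$ per copy. Then:
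\begin{enumerate}
\item[(a)] for every node $x$, the fraction of copies that pass through $x$ converges in probability to $P(x)$;
\item[(b)] for every internal node $x$, the expected number of restarts made in resolving $x$, divided by $n$, converges to $P(x)\,D_x(P\|Q)$.
\end{enumerate}
\end{theorem}

Every ingredient of~\eqref{eq:goe} now has an operational meaning. The solution $V$ is the value of the game, $P$ is the behaviour of optimal players, and $D_x(P\|Q)$ is the number of restarts they make per visit to $x$.

\section{Discussions \& Conclusions}

Bounded rationality can be modelled by charging for elementary computations \citep{RW91} or by charging for information \citep{Sims03,OBDKT15}. We have shown that the two accounts agree to first order when the elementary computation is the restart of a gradually generated sample. No divergence and no exponential function enter the rules of the sampling game, and yet its solution is described by the free energy, for agents, opponents and chance alike. \citet{MS19} derive a cost of acquiring information from sequential sampling in a similar spirit; the present results concern the cost of selecting an action. They also apply to mutual information. If the target depends on an observed state and $Q$ is the marginal law of the action, then one refinement serves all states. Averaging Theorem~\ref{thm:refine}(a) places the number of samples between $1+I$ and $1+rI+r\log(2r^2(1+I))$, where $I$ is the mutual information between state and action.

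Two features of the model limit the conclusion. First, it prices the selection of an outcome and not the computation of values. The lower bounds hold for players who know everything, while the samplers need $V$ and $\beta$ at the nodes they produce, much as best-of-$n$ selection needs the utilities of its samples. Some guidance is unavoidable, because a single good leaf hidden at random among $2^T$ takes order $2^T$ samples to find. Second, the rate of one sample per nat refers to a charge per restart, and finer refinements use more draws. Under the hypothesis of Theorem~\ref{thm:kl}(c), samples and draws can be brought within constant factors of their minima at the same time. The exact form of the optimality equations when both resources are priced is left open.

\appendix
\section{Proofs}

We write $|x|$ for the depth of $x$, and $u_\pm=\max\{\pm u,0\}$. We use the standard consequence of data processing that, for any laws $\mu,\mu'$ and any event $E$,
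\begin{equation}\label{eq:entropy}
 \mu'(E)\log\frac1{\mu(E)}\le D(\mu'\|\mu)+\log2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{lemma}\label{lem:lower}
Consider a procedure with output law $P$ and a finite expected number $N$ of samples. Let $s(x)$ be its expected number of restarts at $x$, and put
\[
 A(y):=1+\sum_{x\prec y}\frac{s(x)}{Q(x)} .
\]
Then $A\ge L$ and $\E_Q[A(X_T)]=N$. Moreover, for every child $y$ of $x$,
\begin{equation}\label{eq:restart}
 s(x)\ge P(x)\log\frac{A(y)}{A(x)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $p(x)$ be the expected number of times that $x$ is produced, with $p(\varepsilon)=1$, and let $d(x)$ be the expected number of draws at $x$. Conditioning each draw on its past gives $p(y)=d(x)Q(y|x)$. A draw at $x$ is a restart unless it directly follows a production of $x$, so $d(x)\le p(x)+s(x)$. By induction on the depth, $p\le QA$. If the output path passes through $y$, then $y$ has been produced. Hence $P(y)\le p(y)$, and $A\ge L$. Next, $\E_Q[A(X_T)]=1+\sum_xs(x)=N$. Finally,
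\[
 s(x)=Q(x)A(x)\Bigl(\frac{A(y)}{A(x)}-1\Bigr)\ge P(x)\log\frac{A(y)}{A(x)} .\qedhere
\]
\end{proof}

The only fact used about restarts is $d\le p+s$. The lower bounds therefore remain true if samples can be suspended and resumed free of charge, as in beam search.

\begin{lemma}\label{lem:sampler}
Let $a$ be an envelope with $\sum_xQ(x)(a(x)-a^-(x))_+<\infty$. Then the backtracking sampler is a search procedure with output law $P$. At each internal node $x$ it makes on average at most $Q(x)a(x)$ draws and at most $Q(x)(a(x)-a^-(x))_+$ restarts.
\end{lemma}

\begin{proof}
View the sampler as a Markov chain whose states are the events in the table below. The chain is killed after an output or a retreat from the root. Let $\Pi$ be its transition matrix. Define a measure $\mu$ by giving each event at node $x$ the mass $Q(x)$ times the entry shown:
\[
\begin{array}{c|c|c|c|c}
 \text{arrive}&\text{draw (internal)}&\text{return (internal)}&\text{retreat}&\text{output (leaf)}\\\hline
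 a^-&a&a-L&a^--L&L
\end{array}
\]
We claim that $\mu=\mu_0+\mu\Pi$, where $\mu_0$ is the unit mass at the arrival at the root. For the arrival at a child $y$ of $x$, the inflow is $Q(x)a(x)Q(y|x)=Q(y)a^-(y)$. At a leaf, rule~2 splits $a^-$ into $L$ and $a^--L$. At an internal node $x$, the inflows divided by $Q(x)$ are
\begin{align*}
 \text{return:}\quad&\textstyle\sum_yQ(y|x)\bigl(a(x)-L(y)\bigr)=a-L,\\
 \text{draw:}\quad&\min\{a^-,a\}+(a-a^-)_+=a,\\
 \text{retreat:}\quad&(a^--a)_++(a-L)-(a-a^-)_+=a^--L .
\end{align*}
This proves the claim. Iterating it gives $\sum_{k\ge0}\mu_0\Pi^k\le\mu$, so $\mu$ bounds the expected number of occurrences of each event. The restarts are the draws made under rule~3, and the two stated bounds follow.

In particular there are almost surely finitely many restarts. At the start and after each restart, the walk descends along part of a path drawn from $Q$, which is finite, and then outputs or climbs. So the chain is killed almost surely. The retreat from the root has mass $a^-(\varepsilon)-L(\varepsilon)=0$, so the chain ends with an output. Each leaf $\ell$ is output with probability at most $Q(\ell)L(\ell)=P(\ell)$. Both sides sum to one, so they are equal.
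\end{proof}

\begin{proof}[Proof of the theorem]
The function $A$ of Lemma~\ref{lem:lower} dominates $L$, is constant on siblings, and does not decrease along paths. Hence $A(X_T)$ dominates the maximum in~\eqref{eq:exact}, which gives the lower bound. Conversely, suppose the right-hand side of~\eqref{eq:exact} is finite, and take the envelope $a(x)=\max_{z\preceq x}\max_{y\text{ child of }z}L(y)$. Then $a\ge a^-$. By Lemma~\ref{lem:sampler}, the expected number of samples is at most
\[
 1+\sum_xQ(x)\bigl(a(x)-a^-(x)\bigr)=\E_Q[a^-(X_T)],
\]
which is the right-hand side of~\eqref{eq:exact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}

\begin{proof}
(a) Sum~\eqref{eq:restart} over $x$ to get $N-1\ge\E_P[\log A(X_T)]\ge\E_P[\log L(X_T)]=D$.

(b) and (c). For $\rho\ge1$ consider the inequality
\begin{equation}\label{eq:implicit}
 N\le1+\rho\,(D+\log N).
\end{equation}
By convexity, its real solutions $N\ge1$ form a closed interval containing $1$. Substituting $\log N\le N/(2\rho)+\log(2\rho)-1$ and using $\log(2\rho)\le\rho$ shows that every solution satisfies $N\le2\rho^2(1+D)$.

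For (b) let $w=\infty$ and $\rho=r$, and use the envelope~\eqref{eq:record}, which satisfies $a(x)=\max\{rL(x),a^-(x)\}$. For (c) let $\rho=rw/(w-1)$ and
\[
 a(x)=\max\bigl\{rL(x),\ \min\{a^-(x),\,wrL(x)\}\bigr\},
\]
which is an envelope because $L(y)\le rL(x)$ on every edge. Where $a>a^-$ we have $a=rL$, and therefore
\begin{equation}\label{eq:rise}
 P(x)\log\frac{a(x)}{a^-(x)}\ge P(x)\,\frac{a(x)-a^-(x)}{a(x)}=\frac{Q(x)\,(a(x)-a^-(x))}{r}.
\end{equation}
Where $a<a^-$, which happens only in (c), we have $a=wrL$. If also $P(x)>0$, then
\[
 P(x)\log\frac{a^-(x)}{a(x)}\le P(x)\,\frac{a^-(x)-a(x)}{a(x)}=\frac{Q(x)\,(a^-(x)-a(x))}{wr}.
\]

Fix $m$, write $Y=X_{T\wedge m}$, and put $R^\pm_m=\sum_{|x|<m}Q(x)(a(x)-a^-(x))_\pm$. These are finite sums. Telescoping gives
\[
 1+R_m^+-R_m^-=\E_Q[a^-(Y)]\ge\E_Q[L(Y)]=1,
\]
so $R_m^-\le R_m^+$. Telescoping the logarithms under $P$ now gives
\[
 \E_P[\log a^-(Y)]\ge\frac{R_m^+}{r}-\frac{R_m^-}{wr}\ge\frac{R_m^+}{\rho}.
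\]
On the other hand, data processing and Jensen's inequality give
\[
 \E_P[\log a^-(Y)]=\E_P[\log L(Y)]+\E_P\Bigl[\log\frac{a^-(Y)}{L(Y)}\Bigr]\le D+\log\E_Q[a^-(Y)]\le D+\log(1+R_m^+).
\]
Thus $1+R_m^+$ solves~\eqref{eq:implicit} for every $m$. Its limit $\bar N$ is therefore finite and also a solution. By Lemma~\ref{lem:sampler}, the sampler outputs $P$ with at most $\bar N$ samples on average, and every number in $[1,\bar N]$ solves~\eqref{eq:implicit}. In case (c) the expected number of draws is at most $\sum_xQ(x)a(x)\le wr\sum_xP(x)=wr\,\E_P[T]$. For later use we note that in case (b)
\begin{equation}\label{eq:nbar}
 \E_Q[a^-(X_T)]=\bar N\le2r^2(1+D).
\end{equation}

(d) The \emph{ladder} with ratio $r>1$ has nodes $z_0=\varepsilon,z_1,\dots$. From $z_j$ it moves to $z_{j+1}$ with probability $1/r$, and otherwise to a leaf $\ell_j$. In the ladder of height $m$, the node $z_m$ is a leaf. The point mass at $z_m$ is $r$-gradual, with $D=m\log r$ and, by Theorem~\ref{thm:exact}, $N^*=1+m(r-1)$. Taking $r=e^{\kappa/m}$ and $m\to\infty$ gives the first equality.

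For the second, let $M>1$ solve $M=1+\kappa+\log M$. On the infinite ladder let $P$ move up with probability $r^{-1/M}$. Then $L$ is multiplied by $r^{1-1/M}$ on each rung and decreases on the step to a leaf, so $P$ is $r$-gradual. As $r\to1$,
\begin{align*}
 N^*&=1+\sum_jP(z_j)\,(r^{1-1/M}-1)=1+\frac{r^{1-1/M}-1}{1-r^{-1/M}}\longrightarrow M,\\
 D&=\frac{(1-1/M)\log r}{r^{1/M}-1}+\log\frac{1-r^{-1/M}}{1-r^{-1}}\longrightarrow M-1-\log M=\kappa .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refine}}

\begin{proof}
(a) The lower bound follows from Theorem~\ref{thm:kl}(a), since passing from refined leaves to their labels does not increase the divergence. For the upper bound, lift $P$ to the refinement by giving each leaf with label $\ell$ the likelihood ratio $L(\ell)$. The lift has label law $P$ and divergence $D$. At a node $z$ of a simulator for $x$, its likelihood ratio is
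\begin{equation}\label{eq:lift}
 \tilde L(z)=\sum_yq_z(y)L(y),
\end{equation}
which equals $L(x)$ at the root of that simulator. On an edge $(z,z')$ of the simulator, the mesh condition gives
\begin{equation}\label{eq:mesh}
 \tilde L(z')\le\tilde L(z)+\delta\sum_yQ(y|x)L(y)=\tilde L(z)+\delta L(x).
\end{equation}
Both $z$ and the root of the simulator are proper ancestors of $z'$. So the lift is $(1+\delta)$-gradual, and Theorem~\ref{thm:kl}(b) applies.

(b) A procedure with label law $P'$ earns at most $\E_{P'}[U]-D(P'\|Q)/\alpha$, which is at most $F_\alpha$ by the Gibbs variational principle. Conversely, take $P\propto Qe^{\alpha U/r}$. Then $\E_P[U]-rD/\alpha=F_{\alpha/r}$, and so $D\le\alpha S$. The upper bound in (a) gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}

The next two lemmas concern the tree of a single turn. In them $X_0$ is the entry, $X_T$ is the exit, and all probabilities are taken from the entry. Let $\sigma=\pm1$ be the sign of $\beta$ in the turn, and define the priced divergence
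\[
 J(P'\|Q):=\sum_xP'(x)\,c(x)\,D_x(P'\|Q)\in[0,\infty].
\]
Define $J(P'\|P)$ in the same way, and let $J_m$ denote the sums restricted to $|x|<m$. Since $c\ge1/B$, each divergence is at most $B$ times its priced version.

\begin{lemma}\label{lem:parts}
Let $P'$ be a law on the exits, with likelihood ratio $L'=P'/Q$. Let $A\ge L'$ be nondecreasing along paths, with $A(X_0)=1$ and $\bar N:=\E_Q[A(X_T)]<\infty$. Put
\[
 H:=\E_{P'}\sum_{t<T}c(X_t)\log\frac{A(X_{t+1})}{A(X_t)} .
\]
Then each of $H$ and $J(P'\|Q)$ is at most the other plus $\nu(1+\log\bar N)$.
\end{lemma}

\begin{proof}
Under $P'$ put $G_t=\log(A(X_t)/L'(X_t))\ge0$ and $G^*=\max_tG_t$. Note that $G_0=0$. For $u\ge0$, consider the nodes at which $G$ first exceeds $u$. None of them is an ancestor of another, and each has $P'(x)\le e^{-u}Q(x)A(x)$. Since $A$ is nondecreasing, summing over them gives $P'(G^*>u)\le e^{-u}\bar N$. Hence
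\[
 \E_{P'}[G^*]\le\int_0^\infty\min\{1,\bar Ne^{-u}\}\,du=1+\log\bar N .
\]
Let $\tau=T\wedge m$ with $m\ge1$, and let $c_t=c(X_t)$. Summation by parts gives
\[
 \sum_{t<\tau}c_t\,(G_{t+1}-G_t)=\sum_{t=1}^{\tau-1}(c_{t-1}-c_t)\,G_t+c_{\tau-1}G_\tau .
\]
The sequence $0,c_0,\dots,c_{\tau-1},0$ falls by as much in total as it rises, and it rises by at most $\nu$. So the positive coefficients on the right sum to at most $\nu$, and the negative ones to at least $-\nu$. The expression therefore lies in $[-\nu G^*,\nu G^*]$. Its expectation is $H_m-J_m(P'\|Q)$, where $H_m$ is $H$ restricted to $t<\tau$. Both $H_m$ and $J_m$ increase to their limits as $m\to\infty$.
\end{proof}

The \emph{gain} of a procedure with exit law $P'$ and expected payment $C<\infty$ is
\[
 g:=\Gamma-C,\qquad\text{where}\quad\Gamma:=\sigma\,\E_{P'}[V(X_T)-V(X_0)]\le S .
\]

\begin{lemma}\label{lem:turn}
Under $P$ an exit is reached almost surely. Every procedure has gain
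\[
 g\le\eta-\frac{D(P'\|P)}{2B},
\]
and the backtracking sampler for $P$ with envelope~\eqref{eq:record} has gain $g\ge-\eta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:goe}, $\sigma[V(y)-V(x)]=c(x)\log(P(y|x)/Q(y|x))$. For any transition probabilities $P'$ it follows that
\begin{equation}\label{eq:identity}
 J_m(P'\|Q)=\sigma\,\E_{P'}[V(X_{T\wedge m})-V(X_0)]+J_m(P'\|P).
\end{equation}
Taking $P'=P$ shows that the laws of $X_{T\wedge m}$ under $P$ and $Q$ have divergence at most $BS$. Since $Q(T>m)\to0$, inequality~\eqref{eq:entropy} gives $P(T>m)\to0$. So $P$ is a law on the exits, and $D(P\|Q)\le BS$. For every law $P'$ on the exits, bounded and monotone convergence in~\eqref{eq:identity} give
\begin{equation}\label{eq:identity2}
 J(P'\|Q)=\Gamma+J(P'\|P).
\end{equation}

Take any procedure with $C<\infty$. Each restart costs at least $1/B$, so its expected number of samples is $N\le1+BC$. Let $A$ be its function from Lemma~\ref{lem:lower}. Multiplying~\eqref{eq:restart} by $c(x)$ and summing gives $C\ge H$. By Lemma~\ref{lem:parts} and~\eqref{eq:identity2},
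\[
 g\le-J(P'\|P)+\nu\bigl(1+\log(1+BC)\bigr).
\]
Now $C=\Gamma-g\le S+g_-$, so $1+BC\le(1+BS+B\nu)(1+g_-/\nu)$. Therefore
\[
 g\le-J(P'\|P)+\eta+g_- .
\]
If $g\ge0$ this says $g\le\eta-J(P'\|P)$, and if $g<0$ it says $2g\le\eta-J(P'\|P)$. In both cases $g\le\eta-J(P'\|P)/2$, which gives the upper bound.

For the sampler, \eqref{eq:identity2} gives $J(P\|Q)=\Gamma\le S$. Apply Lemma~\ref{lem:parts} with $P'=P$ and $A=a^-$. Lemma~\ref{lem:sampler} and~\eqref{eq:rise} give $C\le rH$, and~\eqref{eq:nbar} gives $\bar N\le2r^2(1+BS)$. Hence
\[
 C\le r\Gamma+r\nu\bigl[1+\log\bigl(2r^2(1+BS)\bigr)\bigr]\le\Gamma+\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the theorem]
(a) A play consists of at most $K$ turns and at most $K+1$ stretches of chance moves. Each stretch ends almost surely. As $V$ is a bounded martingale along it, the change in $V$ over the stretch has conditional mean zero. Let $\sigma_k$ be the sign of the $k$th turn, and let $g_k$ be the gain of the procedure chosen for it. Both are functions of the history at the entry; set $g_k=0$ if there is no $k$th turn. Then
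\begin{equation}\label{eq:payoff}
 \text{expected payoff}=V(\varepsilon)+\E\sum_{k=1}^K\sigma_kg_k .
\end{equation}
The sampler pays at most $S+\eta$ per turn on average, so it is an admissible strategy. If Max uses it, Lemma~\ref{lem:turn} gives $\sigma_kg_k\ge-\eta$ in the turns of both players. The claim for Min is symmetric.

(b) Put $b=\Delta+K\eta$. Under the two given strategies, let
\[
 l_k^{\max}=\E[(g_k)_-;\ \sigma_k=1],\qquad l_k^{\min}=\E[(g_k)_-;\ \sigma_k=-1],\qquad l_k=l_k^{\max}+l_k^{\min}.
\]
Fix $k$, and let Min switch to the sampler from the $k$th turn of the play onwards. This changes neither $l_k^{\max}$ nor $l_j^{\min}$ for $j<k$. In~\eqref{eq:payoff}, a turn of Max contributes $g_j\le\eta-(g_j)_-$. A turn of Min contributes at most $(g_j)_-$ if $j<k$, and at most $\eta$ if $j\ge k$. Since Max guarantees $V(\varepsilon)-\Delta$, we obtain
\[
 l_k^{\max}\le b+\sum_{j<k}l_j^{\min}.
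\]
Adding the symmetric inequality gives $l_k\le2b+\sum_{j<k}l_j$, and by induction $\sum_{k\le K}l_k\le2b(2^K-1)$. Since $g_k\le\eta$,
\begin{equation}\label{eq:slack}
 \max\Bigl\{\E\sum_k|g_k|,\ \E\sum_k(\eta-g_k)\Bigr\}\le K\eta+\sum_kl_k\le2^{K+1}b .
\end{equation}
Apply the chain rule to $D(P'\|P)$, splitting the path into turns and chance stretches. The chance stretches contribute nothing. Given the path up to the entry of a turn, the law of the exit is a mixture of the exit laws given the full history. By convexity of the divergence and Lemma~\ref{lem:turn}, the $k$th turn contributes at most $2B\,\E[\eta-g_k]$. Now use~\eqref{eq:slack}.

(c) At a node $z$ of a simulator for $x$ define
\[
 \tilde V(z)=\frac1{\beta(x)}\log\sum_yq_z(y)\,e^{\beta(x)V(y)},
\]
or $\tilde V(z)=\sum_yq_z(y)V(y)$ if $\beta(x)=0$. This equals $V(x)$ at the root of the simulator and $V(y)$ at a leaf with label $y$, and it lies between the extreme values of $V$ on the children of $x$. Because $q_z$ is a martingale, $\tilde V$ is a bounded solution of~\eqref{eq:goe} on the refinement. Each copy of an original turn is a turn of the refinement, and the bounds $K,B,S,\nu$ carry over. The refined equilibrium distribution has likelihood ratio $L(x)e^{\beta(x)[\tilde V(z)-V(x)]}$ at $z$, which is~\eqref{eq:lift}. The two ancestors used in~\eqref{eq:mesh} belong to the same turn as the edge. So this distribution is $(1+\delta)$-gradual on the tree of each turn.

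(d) Take a ladder of ratio $r$ and height $m$ as a single turn, with $\beta=B$. A path that ends at $\ell_{j-1}$ passes through the parent of $z_j$, and $Q(\ell_{j-1})=(r-1)Q(z_j)$. By Theorem~\ref{thm:exact}, a procedure with output law $P'$ therefore uses
\begin{equation}\label{eq:ladder}
 N\ge(r-1)\sum_{j=1}^mP'(z_j)
\end{equation}
samples on average. Its expected payoff is $\E_{P'}[U]-\nu(N-1)$. We use two utilities with values in $[0,S]$. In both, $\ell_j$ is a worst leaf below $z_j$, so $P(\ell_j|z_j)\le Q(\ell_j|z_j)$. Also $P(z_{j+1}|z_j)\le1=rQ(z_{j+1}|z_j)$. Hence $P$ is $r$-gradual.

First let $m=BS/\log r$, $U(\ell_j)=j\nu\log r$ and $U(z_m)=S$. Then
\[
 e^{BV(\varepsilon)}=1+m(1-1/r)\ge1+BS/r .
\]
By~\eqref{eq:ladder}, $\E_{P'}[U]=\nu\log r\sum_{j=1}^mP'(z_j)\le\nu N$, so the payoff is at most $\nu$. Every gain is thus at most $\nu-\nu\log(1+BS/r)$.

Next let $m=BS/(2\log r)$, with $U(z_m)=S$ and $U=0$ on the other leaves. Then $V(\varepsilon)\ge S-\nu m\log r$. By~\eqref{eq:ladder}, the payoff is at most $\nu+P'(z_m)[S-\nu m(r-1)]$. The bracket is nonnegative, because $2\log r\ge r-1$ on $[1,2]$. Every gain is thus at most
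\[
 \nu-\frac S2\Bigl(\frac{r-1}{\log r}-1\Bigr)\le\nu-\frac S2(\sqrt r-1)\le\nu-\frac{(r-1)S}5 .
\]
Finally, take the example with the smaller bound and play it $K$ times in succession, as separate turns with additive utilities. The claim follows from~\eqref{eq:payoff}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
If $\beta\equiv0$, the statement is the law of large numbers, so assume otherwise. On the $n$-fold tree, the sum of the values of the nodes occupied by the copies solves~\eqref{eq:goe}, since each move changes one summand. Its root value is $nV(\varepsilon)$. Under the corresponding equilibrium distribution the copies follow independent paths with law $P$, and by~\eqref{eq:lift} this remains true after refinement.

Apply Theorem~\ref{thm:game}(c). We may take $K$ to be the number of internal nodes of the original tree, $B=\max|\beta|$, $\nu=\max_{\beta(x)\ne0}1/|\beta(x)|$ and $S=n(\max U-\min U)$. Only $S$ depends on $n$. So $\eta=O(n\delta+\log n)$, which proves the first claim.

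In the limit considered, both $\eta$ and $\Delta$ are $o(n)$. By Theorem~\ref{thm:game}(b), the law of the play has divergence $o(n)$ from the equilibrium distribution. Let $n_x$ be the number of copies that pass through $x$. Under the equilibrium distribution, Hoeffding's inequality bounds the probability of $|n_x/n-P(x)|>u$ by $2e^{-2nu^2}$. By~\eqref{eq:entropy}, this event has probability $o(1)$ in the actual play, for each fixed $u>0$. This proves (a), and also that $\E[n_x]/n\to P(x)$.

If $\beta(x)=0$, both quantities in (b) vanish. Otherwise let $R_x$ be the expected number of restarts in the turn for $x$. The expected gain in that turn is
\[
 \frac1{|\beta(x)|}\Bigl(\beta(x)\sum_{y\text{ child of }x}\E[n_y]\,\bigl[V(y)-V(x)\bigr]-R_x\Bigr),
\]
and it is $o(n)$ by~\eqref{eq:slack}. Using~\eqref{eq:goe}, we conclude that
\[
 \frac{R_x}{n}\longrightarrow P(x)\sum_yP(y|x)\,\beta(x)\bigl[V(y)-V(x)\bigr]=P(x)\,D_x(P\|Q).\qedhere
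\]
\end{proof}

\end{document}
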